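\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\pK}{\mathcal{P}^2(\mathcal{K})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{{\bar{x}}}
\newcommand{\by}{{\bar{y}}}
\newcommand{\bz}{{\bar{z}}}

\begin{document}
\title{Markov approximation of deterministic mean field type control systems: a short proof and a corrected rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averboukh introduced two model predictive rules that transfer controls between a deterministic mean field type control system and a mean field Markov chain. We estimate the errors of both rules by means of one linear ODE and one differential inequality. The dynamics is assumed to be bounded and Lipschitz continuous. The chain has transition rates at most $B_Q$, drift error at most $\varepsilon\le 1$ and infinitesimal variance at most $\varepsilon^2$. For a partition of fineness $d(\Delta)$, the Wasserstein error is bounded by a constant times the sum of the initial error, $\varepsilon$ and $B_Qd(\Delta)$. This improves the estimate reached in the original proof and gives the original bound on the Hausdorff distance between the bundles of motions. An example shows that the term $B_Qd(\Delta)$ is necessary. Hence the rate printed in the original theorems needs a correction.

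\medskip\noindent\textbf{MSC (2020):} 93A14, 93B11, 60J27.
\end{abstract}

\section{Introduction}

A mean field type control system models a large population of identical cooperating agents, each of whom is influenced by the distribution of the whole population. We deal with the first-order case, in which a single agent obeys an ordinary differential equation.

Without controls, such models are equations of Vlasov and McKean--Vlasov type. Their stability is classically proved by a coupling and Gronwall's inequality \cite{Dobrushin,Sznitman}. For the controlled systems, see \cite{JMQ} on dynamic programming and \cite{BF} on the set of all motions.

Our subject is the replacement of each agent by a continuous-time Markov chain, which turns the dynamics of the distribution into a system of ODEs. Chains with consistent drift and variance are a standard tool of stochastic control \cite{KD}. Averboukh combined them with the extremal shift rule of Krasovskii and Subbotin \cite{KS} to approximate differential games \cite{Av16} and mean field type differential games \cite{Av21}. He also applied Markov approximations to nonlocal balance equations \cite{AvBal}.

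The work closest to ours is \cite{Av}.\footnote{Statements and formulas of \cite{Av} are quoted from its arXiv version. We have not compared them with the journal text.} It introduces two rules. The first converts a feedback control of the chain into a control of the deterministic system, and the second acts in the opposite direction. Both recompute an optimal plan between the two current distributions $m(t)$ and $\mu(t)$ at the points of a partition $\Delta$. Theorems 5.1 and 6.1 of \cite{Av} bound the Wasserstein distance between these distributions by
\begin{equation}\label{eq:printed}
C_0W_2(m_0,\mu_0)+C_1\varepsilon+C_2d^{1/2}(\Delta)+C_3d(\Delta)+C_4\varepsilon B_Qd(\Delta)+C_5B_Qd^2(\Delta).
\end{equation}
Here $\varepsilon\le1$ is the accuracy of the chain, $B_Q$ bounds its rates, $d(\Delta)\le 1$ is the fineness of the partition, and the constants depend only on the dynamics $f$ and the horizon $T$. Refining the partition gives an estimate of the Hausdorff distance between the two bundles of motions.

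For the same rules and under the same assumptions, we prove that
\begin{equation}\label{eq:short}
W_2(m(t),\mu(t))\le C\big(W_2(m_0,\mu_0)+\varepsilon+B_Qd(\Delta)\big),
\end{equation}
where $C$ is explicit and depends only on $f$ and $T$. The departure from \eqref{eq:printed} is unavoidable: for either rule, \eqref{eq:printed} can tend to zero while the error stays above $1/6$ (Proposition~\ref{prop:example}). Thus the printed rate is false in general. The computation in \cite{Av} leads to a different estimate, and \eqref{eq:short} improves that one. Inequality \eqref{eq:short} also gives \eqref{eq:printed} whenever $B_Qd(\Delta)\le\varepsilon+d^{1/2}(\Delta)$, and it gives the Hausdorff estimate exactly as stated in \cite{Av}.

The argument of \cite{Av} realizes the chain on the Skorokhod space through a martingale problem. It then expands the squared distance over a time step and estimates the increments, once for each rule. We need no path space and no such expansion, and we treat the two rules at once. To each agent we attach a probability vector that solves a linear ODE. The average of these vectors is exactly $\mu(t)$. So they define a plan between $m(t)$ and $\mu(t)$, and it remains to differentiate the cost of this plan.

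Several ingredients have earlier sources. The rules, and the use of the squared distance as a test function for the generator, are taken from \cite{Av}. The exponential weight in our ODE comes from Jensen's uniformization \cite{Jensen}. The preservation of one-time distributions under conditional averaging of controls is a known principle for Markov decision processes, see \cite{FMS}. Wasserstein estimates that use a transition kernel in place of the chain itself were obtained for upwind schemes in \cite{DLV}. Our proof does not invoke any theorem from these three works.

Section~\ref{sect:notation} fixes the notation. Sections~\ref{sect:system} and~\ref{sect:chain} describe the two systems. Section~\ref{sect:mpc} contains the rules, the main theorem and its proof. The counterexample to \eqref{eq:printed} is given in Section~\ref{sect:example}, and the Hausdorff estimate in Section~\ref{sect:Hausdorff}.

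\section{General notation}\label{sect:notation}
\begin{itemize}
\item For $X\subset\rd$, $\mathcal{P}^2(X)$ is the set of Borel probabilities on $X$ with finite second moment. The Dirac measure at $x$ is $\delta_x$.
\item A plan between $m_1$ and $m_2$ is a probability $\pi$ with these marginals. The distance $W_p(m_1,m_2)$ is the minimum of $(\int\|x_1-x_2\|^p d\pi)^{1/p}$ over all plans. A plan is called optimal if it is a minimizer for $p=2$. Since $W_p\le W_2$ for $p\in[1,2]$, our upper bounds hold for all these $p$.
\item If $\alpha$ is a measure on a product of two spaces, $\alpha(\cdot|y)$ denotes its disintegration given that one coordinate equals $y$.
\item A partition $\Delta=\{s_k\}_{k=0}^n$ consists of points $0=s_0<\dots<s_n=T$. Its fineness is $d(\Delta)\triangleq\max_k(s_{k+1}-s_k)$.
\end{itemize}

\section{The deterministic mean field type control system}\label{sect:system}

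The dynamics is given by a function $f:[0,T]\times\rd\times\mathcal{P}^2(\rd)\times U\to\rd$. The assumptions are those of \cite{Av}:
\begin{enumerate}[label=(C\arabic*)]
\item $U$ is a compact metric space;
\item $f$ is continuous;
\item\label{C3} for some $\cK\subset\rd$, $f(t,x,m,u)=0$ whenever $\operatorname{supp}(m)\subset\cK$ and $x\notin\cK$;
\item\label{C4} $\|f\|\le R$ on $[0,T]\times\cK\times\pK\times U$;
\item\label{C5} on the same set, $\|f(t,x,m,u)-f(t,x',m',u)\|\le C_f(\|x-x'\|+W_2(m,m'))$.
\end{enumerate}
By continuity, these conditions pass to the closure of $\cK$, so we take $\cK$ to be closed.

Let $\cU_{s,r}$ be the set of relaxed controls on $[s,r]$, that is, of measures on $[s,r]\times U$ whose first marginal is the Lebesgue measure. Given a continuous flow $m(\cdot)$ in $\pK$, an agent with initial state $y\in\cK$ and control $\xi\in\cU_{s,r}$ moves according to
\begin{equation}\label{eq:agent}
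\dot x(t)=\int_U f(t,x(t),m(t),u)\,\xi(du|t),\qquad x(s)=y.
\end{equation}
By \ref{C3}, the agent stays in $\cK$.

\begin{definition}
A distribution of controls on $[s,r]$ is a probability $\alpha$ on $\cK\times\cU_{s,r}$ with first marginal in $\pK$. A flow $m(\cdot)$ is the motion produced by $\alpha$ if, when $(y,\xi)$ has law $\alpha$, the solution $x(t)$ of \eqref{eq:agent} has law $m(t)$ for every $t\in[s,r]$.
\end{definition}

Every $\alpha$ produces exactly one motion, by the usual fixed point argument (see \cite{Sznitman}, and \cite[Proposition 3.2]{Av} for the present setting). This fact is needed only for the constructions below to be well defined.

Distributions of controls can be cut and glued along a partition. The $k$-th \emph{piece} $\alpha_k$ of a distribution $\alpha$ on $[0,T]$ is the joint law of $x(s_k)$ and the restriction of $\xi$ to $[s_k,s_{k+1}]$. It produces the restriction of $m(\cdot)$ to that interval. Conversely, let $\alpha_0,\dots,\alpha_{n-1}$ produce motions that agree at the partition points. Their \emph{concatenation} is obtained by letting an agent located at $y$ at time $s_k$ draw its next control from $\alpha_k(\cdot|y)$. By induction on $k$, the concatenation has the pieces $\alpha_k$ and produces the glued motion.

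\section{The mean field Markov chain}\label{sect:chain}

Let $\cS\subset\cK$ be finite or countable. We identify a measure on $\cS$ with the row vector of its weights and write $\Sigma^2\triangleq\mathcal{P}^2(\cS)$. For $t\in[0,T]$, $\mu\in\Sigma^2$ and $u\in U$, let $Q(t,\mu,u)$ be a Kolmogorov matrix on $\cS$: its off-diagonal entries are nonnegative and its rows sum to zero. The entries are Borel functions of $(t,\mu,u)$.

\begin{definition}
A feedback control on $[s,r]$ is a family $\zeta_\cS=(\zeta_\bx)_{\bx\in\cS}$ of elements of $\cU_{s,r}$. A flow $\mu(\cdot)$ in $\Sigma^2$ is a motion of the chain produced by $\zeta_\cS$ if it satisfies, coordinatewise and in the integral sense,
\begin{equation}\label{eq:Kolmogorov}
\dot\mu(t)=\mu(t)A(t),\qquad A_{\bx,\by}(t)\triangleq\int_UQ_{\bx,\by}(t,\mu(t),u)\,\zeta_\bx(du|t).
\end{equation}
\end{definition}

As in \cite{Av}, we assume that a motion exists for every initial distribution and every feedback control. We also keep the approximation conditions of that paper, required for all $t,\mu,u$ and $\bx,\by$:
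\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} every point of $\cK$ lies within distance $\varepsilon$ of $\cS$;
\item\label{A2} $|Q_{\bx,\by}(t,\mu,u)|\le B_Q$;
\item\label{A3} $\big\|f(t,\bx,\mu,u)-\sum_{\by}Q_{\bx,\by}(t,\mu,u)(\by-\bx)\big\|\le\varepsilon$;
\item\label{A4} $\sum_{\by}Q_{\bx,\by}(t,\mu,u)\|\by-\bx\|^2\le\varepsilon^2$.
\end{enumerate}
Our upper bounds do not use \ref{A1}.

Call a matrix $G$ \emph{averaged} if each of its rows is an average over $u$ of the corresponding row of $Q(t,\mu,u)$. Put $b^G_\bx\triangleq\sum_\by G_{\bx,\by}(\by-\bx)$ and $\rho\triangleq\varepsilon\sqrt{B_Q}$. For all $\bx\in\cS$ and $x\in\rd$,
\begin{gather}
\sum_\by G_{\bx,\by}\|\by-x\|^2\le\varepsilon^2+2\langle\bx-x,b^G_\bx\rangle,\label{eq:second}\\
\sum_\by G_{\bx,\by}\|\by-x\|\le\rho,\qquad \|b^G_\bx\|\le\min\{\rho,R+\varepsilon\}.\label{eq:first}
\end{gather}
To get \eqref{eq:second}, expand $\|(\by-\bx)+(\bx-x)\|^2$ and use \ref{A4}. Further, $\sum_{\by\ne\bx}G_{\bx,\by}=|G_{\bx,\bx}|\le B_Q$, so \ref{A4} and the Cauchy--Schwarz inequality give $\sum_\by G_{\bx,\by}\|\by-\bx\|\le\rho$. By the triangle inequality, this yields both bounds by $\rho$ in \eqref{eq:first}. The bound by $R+\varepsilon$ follows from \ref{A3} and \ref{C4}.

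\begin{remark}\label{rem:infinite}
If $\cS$ is infinite, the linear equations below are solved in the Banach space with the norm $\sum_\bx|\nu_\bx|(1+\|\bx\|^2)$. Averaged matrices are uniformly bounded operators there, because
\[\sum_\by|G_{\bx,\by}|(1+\|\by\|^2)\le(4B_Q+2\varepsilon^2)(1+\|\bx\|^2).\]
Hence Picard iterations converge, and moments of order at most two can be differentiated termwise. On $\ell^1(\cS)$ these matrices have norm at most $2B_Q$. So, by Gronwall's inequality, solutions are unique among all flows bounded in $\ell^1(\cS)$.
\end{remark}

\section{Model predictive control of the two systems}\label{sect:mpc}

Fix $m_0\in\pK$, $\mu_0\in\Sigma^2$ and a partition $\Delta=\{s_k\}_{k=0}^n$. In each rule of \cite{Av}, the motions $m(\cdot)$ and $\mu(\cdot)$ start from $m_0$ and $\mu_0$. One of them is given, and the other is built step by step. At time $s_k$, one chooses any optimal plan $\pi_k$ between $m(s_k)$ and $\mu(s_k)$ and proceeds on $[s_k,s_{k+1}]$ as follows.
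\begin{enumerate}
\item[(D)] \emph{The motion $\mu(\cdot)$, produced by $\zeta_\cS$, is given.} Let $\alpha_k$ be the image of $\pi_k$ under the map $(y,\bz)\mapsto(y,\zeta_\bz)$, with $\zeta_\bz$ restricted to $[s_k,s_{k+1}]$. Continue $m(\cdot)$ by the motion produced by $\alpha_k$.
\item[(M)] \emph{The motion $m(\cdot)$, produced by $\alpha$ with pieces $\alpha_k$, is given.} Continue $\mu(\cdot)$ by a motion produced by the feedback control
\[\zeta_\bz\triangleq\int_\cK\int_{\cU_{s_k,s_{k+1}}}\xi\;\alpha_k(d\xi|y)\,\pi_k(dy|\bz).\]
At states with $\mu_\bz(s_k)=0$, the control $\zeta_\bz$ is arbitrary.
\end{enumerate}

\begin{theorem}\label{th:main}
Assume \textup{(C1)--(C5)} and \textup{(A2)--(A4)}. Let $m(\cdot)$ and $\mu(\cdot)$ be related by rule \textup{(D)} or by rule \textup{(M)}. Then, for every $t\in[0,T]$,
\[W_2(m(t),\mu(t))\le e^{(2C_f+1)t}\Big(W_2(m_0,\mu_0)+\varepsilon+4(R+\varepsilon)B_Qd(\Delta)\Big).\]
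\end{theorem}

We work on one interval $[s,r]=[s_k,s_{k+1}]$. Let $(y,\bz,\xi)$ be a random triple with law $\alpha_k(d\xi|y)\,\pi_k(d(y,\bz))$ in the case of rule (M). In the case of rule (D), let $(y,\bz)$ have law $\pi_k$ and put $\xi\triangleq\zeta_\bz$. In both cases, $(y,\bz)$ has law $\pi_k$, the solution $x(t)$ of \eqref{eq:agent} has law $m(t)$, and
\begin{equation}\label{eq:average}
\E(\xi\,|\,\bz)=\zeta_\bz\quad\text{as measures on }[s,r]\times U.
\end{equation}
Nothing else about the rules will be used.

Let $A(t)$ be the matrix in \eqref{eq:Kolmogorov}. Taking a version of $\xi(du|t)$ that is jointly measurable in $t$ and the random element, put
\[H(t)\triangleq\int_UQ(t,\mu(t),u)\,\xi(du|t),\qquad a(t)\triangleq e^{-B_Q(t-s)}.\]
Both $A$ and $H$ are averaged matrices. The first is deterministic and uses the feedback control. The second is random and uses the control of the agent. Define a random row vector $\nu(t)$ by the linear equation
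\begin{equation}\label{eq:nu}
\dot\nu=\nu A+a\,\delta_\bz(H-A),\qquad\nu(s)=\delta_\bz.
\end{equation}
With $\sigma\triangleq\nu-a\delta_\bz$, this equation reads
\begin{equation}\label{eq:split}
\dot\nu=\sigma A+a\,\delta_\bz H.
\end{equation}
Informally, $\nu$ describes a particle that waits at $\bz$ for an exponential time of rate $B_Q$, makes one step using the control of the agent, and obeys the feedback control afterwards.

\begin{lemma}\label{lm:plan}
For $t\in[s,r]$, $\nu(t)$ is a probability vector, $\sigma(t)\ge0$, and $\E\nu(t)=\mu(t)$.
\end{lemma}
\begin{proof}
By \eqref{eq:split}, the vector $v\triangleq\sigma/a$ satisfies
\[\dot v=v(A+B_QI)+\delta_\bz(H+B_QI),\qquad v(s)=0.\]
Both matrices here have nonnegative entries, so all Picard iterates are nonnegative. Thus $\nu\ge\sigma\ge0$. The total mass of $\nu$ stays equal to $1$, since the rows of $A$ and $H$ sum to zero. Finally, by \eqref{eq:average}, the term $a\,\delta_\bz(H-A)$ in \eqref{eq:nu} has zero mean for a.e.\ $t$. Hence $\E\nu$ and $\mu$ solve the same linear equation with the matrix $A(t)$ and the initial value $\mu(s)$.
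\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $W(t)\triangleq W_2(m(t),\mu(t))$, $\theta\triangleq B_Qd(\Delta)$, $\eta\triangleq\varepsilon+4(R+\varepsilon)\theta$, and
\[\varphi(t)\triangleq\sum_\bx\nu_\bx(t)\|\bx-x(t)\|^2.\]
By Lemma~\ref{lm:plan}, $\E(\delta_{x(t)}\otimes\nu(t))$ is a plan between $m(t)$ and $\mu(t)$. At $t=s$ it is $\pi_k$. Therefore,
\begin{equation}\label{eq:cost}
W^2(t)\le\E\varphi(t),\qquad W^2(s)=\E\varphi(s).
\end{equation}
The function $\E\varphi$ is bounded on $[s,r]$, since $\varphi\le\mathrm{const}\cdot(1+\|y\|^2+\|\bz\|^2)$ by \ref{C4} and Remark~\ref{rem:infinite}.

Differentiate $\varphi$ using \eqref{eq:split}, and apply \eqref{eq:second} to $A$ and $H$. As $\sigma$ and $a\delta_\bz$ are nonnegative and sum to $\nu$, we get, for a.e.\ $t$,
\begin{equation}\label{eq:derivative}
\dot\varphi\le\varepsilon^2+2\sum_\bx\nu_\bx\langle\bx-x,\,b^H_\bx-\dot x\rangle+2\sum_\bx\sigma_\bx\langle\bx-x,\,b^A_\bx-b^H_\bx\rangle.
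\end{equation}

The vectors $b^H_\bx$ and $\dot x$ are generated by the same control $\xi$. So \ref{A3} and \ref{C5} give $\|b^H_\bx-\dot x\|\le\varepsilon+C_f\|\bx-x\|+C_fW$. Hence the middle term of \eqref{eq:derivative} is at most
\[2C_f\varphi+2(\varepsilon+C_fW)\sqrt\varphi.\]

For the last term, put $\psi\triangleq\sum_\bx\nu_\bx\|\bx-\bz\|$. By \eqref{eq:split} and \eqref{eq:first}, $\dot\psi\le\rho$, so $\psi\le\rho\,d(\Delta)$. Averaging the triangle inequality over $\nu$ gives $\|\bz-x\|\le\psi+\sqrt\varphi$. The mass of $\sigma$ is $1-a\le\min\{1,\theta\}$. Consequently,
\[\sum_\bx\sigma_\bx\|\bx-x\|\le\psi+(1-a)\|\bz-x\|\le2\rho\,d(\Delta)+\theta\sqrt\varphi.\]
By \eqref{eq:first} and the equality $\rho^2d(\Delta)=\varepsilon^2\theta$, the last term of \eqref{eq:derivative} is at most
\[4\min\{\rho,R+\varepsilon\}\big(2\rho\,d(\Delta)+\theta\sqrt\varphi\big)\le8\varepsilon^2\theta+4(R+\varepsilon)\theta\sqrt\varphi.\]

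Since $\varepsilon^2(1+8\theta)\le\eta^2$, we obtain
\[\dot\varphi\le\eta^2+2C_f\varphi+2(\eta+C_fW)\sqrt\varphi\le2\eta^2+(3C_f+1)\varphi+C_fW^2.\]
Integrate, take expectations and use \eqref{eq:cost}:
\[\E\varphi(t)+\eta^2\le W^2(s)+\eta^2+(4C_f+2)\int_s^t\big(\E\varphi(\tau)+\eta^2\big)d\tau.\]
Gronwall's inequality and \eqref{eq:cost} now give
\[W^2(t)+\eta^2\le e^{(4C_f+2)(t-s_k)}\big(W^2(s_k)+\eta^2\big),\qquad t\in[s_k,s_{k+1}].\]
By induction on $k$, $W^2(t)\le e^{(4C_f+2)t}(W^2(0)+\eta^2)$ on $[0,T]$. It remains to take square roots.
\end{proof}

\begin{remark}\label{rem:compare}
For $\varepsilon\le1$, Theorem~\ref{th:main} gives \eqref{eq:short} with $C=4(R+1)e^{(2C_f+1)T}$. Both proofs in \cite{Av} end with the one-step inequality \cite[(14)]{Av}. Its iteration bounds the \emph{squared} distance by a constant times
\[W_2^2(m_0,\mu_0)+\varepsilon+d^{1/2}(\Delta)+d(\Delta)+\varepsilon B_Qd(\Delta)+B_Q^2d^2(\Delta).\]
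The square of \eqref{eq:short} is stronger: it has $\varepsilon^2$ in place of $\varepsilon$, and the next three terms are absent.

The printed bound \eqref{eq:printed} follows from \eqref{eq:short} when $B_Qd(\Delta)\le\varepsilon+d^{1/2}(\Delta)$. For a given chain, this covers all sufficiently fine partitions. It also follows for every partition if $C_3$ is allowed to depend on $B_Q$.
\end{remark}

\begin{remark}
For rule (D), the term $a\,\delta_\bz(H-A)$ in \eqref{eq:nu} vanishes identically. For rule (M), it lets the chain and the agent use the same control in the middle term of \eqref{eq:derivative}. The proof of \cite[Theorem 6.1]{Av} instead replaces $\zeta_\bz$ by $\xi$ inside a scalar product with $\bz-y$. Equality \eqref{eq:average} does not justify that step, because $y$ and $\xi$ may be dependent given $\bz$.
\end{remark}

\section{Dependence of the error on the transition rates}\label{sect:example}

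This section is independent of the proof above. It shows that the linear dependence on $B_Qd(\Delta)$ cannot be improved for either rule. We work on the real line with
\[T=1,\qquad\cK=\mathbb{R},\qquad U=\{0,1\},\qquad f(t,x,m,u)=u.\]
For $h\in(0,1]$, take the lattice chain of \cite{Av}: $\cS=h\mathbb{Z}$, $Q_{\bx,\bx+h}=-Q_{\bx,\bx}=u/h$, and all other entries vanish. Conditions \ref{A1}--\ref{A4} hold with $\varepsilon=\sqrt h$ and $B_Q=1/h$.

\begin{proposition}\label{prop:example}
Let $\theta\in(0,1]$, let $n\ge1/\theta$ be an integer, and put $h=1/(n\theta)$ and $s_k=k/n$, so that $B_Qd(\Delta)=\theta$. For each of the rules \textup{(D)} and \textup{(M)}, there are initial distributions with $W_2(m_0,\mu_0)\le h$ and a given control for which
\[W_1(m(1),\mu(1))\ge\theta/6.\]
\end{proposition}

For $\theta=1$, expression \eqref{eq:printed} is $O(\sqrt h)$ and tends to zero as $n\to\infty$, while $f$ and $T$ stay fixed. So it does not bound $W_p(m(1),\mu(1))$ for any $p\ge1$.

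\begin{proof}
Put $\beta\triangleq1/(1+e^{-\theta})\ge1/2$. Choose $\mu_0\in\Sigma^2$ that is positive at every state and gives total mass $\beta$ to the states $jh$ with even $j$. Obtain $m_0$ by spreading each atom of $\mu_0$ uniformly over the interval of length $h$ centered at it. Then $W_2(m_0,\mu_0)\le h$, and the two distributions have equal means.

Call the state $jh$ active at step $k$ if $j-k$ is even. On $[s_k,s_{k+1})$, let $\zeta_\cS$ use $u=1$ at the active states and $u=0$ elsewhere. During this step, each active state passes the fraction $1-e^{-\theta}$ of its mass to its right neighbor, and no other mass moves. As $1-\beta e^{-\theta}=\beta$, the active states carry mass $\beta$ at the beginning of every step. Thus, over $[0,1]$, the mean of $\mu(t)$ increases by $nh\beta(1-e^{-\theta})=\beta(1-e^{-\theta})/\theta$.

Under rule (D), at each step agents of total mass $\beta$ move with unit speed and the others rest. So the mean of $m(t)$ increases by $\beta$. The distance $W_1$ is at least the difference of the means, whence
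\[W_1(m(1),\mu(1))\ge\beta\Big(1-\frac{1-e^{-\theta}}{\theta}\Big)\ge\frac12\Big(\frac\theta2-\frac{\theta^2}6\Big)\ge\frac\theta6.\]

Now apply rule (M) to the concatenation of the distributions $\alpha_k$ just built. Each $m(s_k)$ is atomless, because $m(s_{k+1})$ is dominated by the sum of $m(s_k)$ and a shift of it. For probabilities in $\mathcal{P}^2(\mathbb{R})$, the optimal plan from an atomless one is unique and is the graph of a map \cite[Theorem 2.9]{Santambrogio}. Hence $\pi_k$ is unique, and $\alpha_k(\cdot|y)$ is the Dirac measure at $\zeta_\bz$ for $\pi_k$-a.e.\ $(y,\bz)$. Moreover, every state has positive mass at all times. By induction on $k$, rule (M) returns the control $\zeta_\cS$, and so it gives the same pair of motions.
\end{proof}

\section{Hausdorff distance between the bundles of motions}\label{sect:Hausdorff}

Let $\mathcal{X}(m_0)$ be the set of all motions of the deterministic system on $[0,T]$ that start from $m_0$. Let $\mathcal{X}_Q(\mu_0)$ be the set of all motions of the chain that start from $\mu_0$. Denote by $\mathbb{H}$ the Hausdorff distance associated with the metric $\sup_{t\in[0,T]}W_2(m(t),\mu(t))$.

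\begin{proposition}
Assume \textup{(C1)--(C5)} and \textup{(A2)--(A4)}. For all $m_0\in\pK$ and $\mu_0\in\Sigma^2$,
\[\mathbb{H}(\mathcal{X}(m_0),\mathcal{X}_Q(\mu_0))\le e^{(2C_f+1)T}\big(W_2(m_0,\mu_0)+\varepsilon\big).\]
\end{proposition}
\begin{proof}
Fix a partition $\Delta$. Rule (D) assigns to each element of $\mathcal{X}_Q(\mu_0)$ an element of $\mathcal{X}(m_0)$, and rule (M) does the converse. Therefore, the Hausdorff distance does not exceed the bound of Theorem~\ref{th:main} at $t=T$. Let $d(\Delta)\to0$.
\end{proof}

\end{document}
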